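# RIS-Assisted Over-the-Air Federated Learning with Noisy Downlink: The Optimal Tradeoff among Gradient Noise, Link Noise and Downlink CSI

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air federated learning (OTA-FL) assisted by a reconfigurable intelligent surface (RIS), training is disturbed by stochastic gradients, noise on both links and imperfect channel state information (CSI). The non-convex convergence bound of Mao and Yener for this system contains errors that do not vanish with the number of rounds. We replace it by a characterization of the number of rounds needed to reach any accuracy. We give a joint communication and learning design that has no error floor at fixed transmit power, even without downlink CSI. We then prove a converse for large models that covers arbitrary codes, phase policies and learning rules under a per-round energy limit. For fixed uplink CSI quality, the two bounds agree up to logarithmic factors. They do so simultaneously in the gradient variance, the computation budget, both signal-to-noise ratios, the downlink CSI quality, and the numbers of users and RIS elements. The result shows that the impairments interact: their joint cost can be polynomially larger than the sum of their separate costs.

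## I. Introduction

In federated learning (FL), a parameter server (PS) trains a model on data that stay with the users [1]. OTA-FL lets the users transmit simultaneously, so that the channel adds their updates [2]. An RIS can strengthen weak links by adjusting the phases of its reflecting elements [3].

Mao and Yener [4] study this system with noise and imperfect CSI on both links. Their Theorem 1, which reappears in [5], bounds the squared gradient norm by seven terms. For fixed design parameters, only one of these decays with the number of rounds. The uplink estimation error is unaffected by the learning rate, and the downlink estimation error contains a factor that grows with time. No converse is given.

Other works treat parts of the problem. Noisy downlinks are analyzed in [6]–[9], where noise is controlled by increasing SNR, differential or digital transmission, or periodic synchronization. Recent non-convex analyses address imperfect CSI [10], non-coherent reception [11] and heterogeneous channels [12] on the uplink. Uplink converses for convex objectives appear in [13]. The closest non-convex downlink converses, [14] and [15], apply to zero-respecting algorithms with random sparsifiers. We know of no published result that determines the joint cost of the impairments in [4].

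In this paper we determine that cost for Gaussian fading, up to logarithmic factors and a factor depending on uplink CSI quality. The upper bound uses a new algorithm. The lower bound uses an objective on which each unit of progress requires received signal energy proportional to the model dimension on both links.

Several ingredients are borrowed.

- Recursive gradient differences with normalized steps come from SPIDER [16], and their dyadic arrangement from private optimization [17].
- Unequal costs for sampled and full participation are studied in [18]. Implicitly defined time budgets appear in [19].
- Concentrating energy on a few symbols is classical at low SNR [20].
- The converse uses rotated chains and soft projection [21], rarely informative samples [22], and the spreading of a hidden direction over many components [23].

## II. System Model

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

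### A. Federated Learning Model

There are $m\ge2$ users, and the objective is
$$F(w)=\frac1m\sum_{i=1}^mF_i(w),\qquad w\in\mathbb R^d,\qquad F(w_0)-\inf F\le\Delta .$$
The $F_i$ may be non-convex and arbitrarily different. In each round, a user may evaluate at most $\tau$ stochastic gradients at adaptively chosen points, each with a fresh sample.

For unequal weights $\alpha_i$, our upper bound applies to the functions $m\alpha_iF_i$. This multiplies the constants $L,\sigma,G$ below by at most $m\max_i\alpha_i$.

### B. RIS-Assisted Communication Model

A round consists of a downlink block, local computation and an uplink block. Each block has $d$ complex symbols. The PS chooses one vector $\theta_t$ of $N$ unit-modulus RIS coefficients per round.

*1) Uplink Communication Model:* The PS receives
$$\mathbf y_t^u=\sum_i h_t^{u,i}\mathbf x_t^i+\mathbf z_t^u,\qquad \|\mathbf x_t^i\|^2\le P_u,\qquad \mathbf z_t^u\sim\mathcal{CN}(0,\sigma_u^2I).$$

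*2) Downlink Communication Model:* User $i$ receives
$$\mathbf y_t^{d,i}=h_t^{d,i}\mathbf x_t^d+\mathbf z_t^{d,i},\qquad \|\mathbf x_t^d\|^2\le P_d,\qquad \mathbf z_t^{d,i}\sim\mathcal{CN}(0,\sigma_d^2I).$$

The energy limits hold in every realization, so they imply the expected power constraints of [4]. In either direction,
$$h^i=h_0^i+\sum_{\nu=1}^Na_\nu^i\theta_\nu b_\nu,$$
$$a_\nu^i=\sqrt\rho\,\hat a_\nu^i+\sqrt{1-\rho}\,\tilde a_\nu^i,\qquad b_\nu=\sqrt\rho\,\hat b_\nu+\sqrt{1-\rho}\,\tilde b_\nu .$$
The estimates $\hat a,\hat b$ and errors $\tilde a,\tilde b$ have $\mathcal{CN}(0,1)$ entries. The weak direct link is $h_0^i\sim\mathcal{CN}(0,\kappa)$ with $\kappa\le N$. All these variables and all noises are independent, also across rounds and directions. A common path loss is absorbed into the powers.

The CSI quality $\rho$ is $\rho_u\in(0,1]$ on the uplink and $\rho_d\in[0,1]$ on the downlink. An additive Gaussian estimation error of variance $\tilde\sigma_h^2$, as simulated in [4], corresponds to $\rho=1/(1+\tilde\sigma_h^2)$.

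A *protocol* is any causal rule for choosing phases, signals, gradient queries and the PS iterates $w_t$. All parties know the system parameters, the current estimates and a shared random seed. Their memory is unlimited. There is no side channel, so a data-dependent choice of $\theta_t$ is not announced to the users.

We assume
$$d\ge m,\qquad NP_u\ge\sigma_u^2,\qquad NP_d\ge\sigma_d^2. \tag{1}$$
The last two conditions say that an entire block delivers at least the noise energy of one symbol. With $s_u=P_u/(d\sigma_u^2)$ and $s_d=P_d/(d\sigma_d^2)$, define
$$A_d=s_dN(1+\rho_d^2N),\qquad B_d=s_dN(1+\rho_d^2N/m),\qquad \Gamma(n)=s_uN(N+n).$$
Also put $A_u=\Gamma(1)$ and $B_u=\Gamma(m)/m$. Here $A$ is the SNR scale when the RIS serves one user, and $B$ is the scale when it serves all users. Note that $1\le A_d/B_d\le\min\{m,N+1\}$.

## III. Joint Communication and Learning Design

Fix a target accuracy $\varepsilon$ and let $V=\sigma^2/(\tau\varepsilon^2)$. The smoothness constant $L$, gradient variance $\sigma^2$ and gradient bound $G$ are defined in Sec. IV. For a budget of $\beta$ rounds, put
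$$k(\beta)=\begin{cases}\beta A_d,&\beta B_d<1,\\ m,&\beta B_d\ge1,\end{cases}\qquad n(\beta)=k(\beta)\min\{1,\beta/V\},$$
with $n(\beta)=k(\beta)$ if $V=0$. Informally, $k(\beta)$ users can receive the model within the budget, and $n(\beta)$ of them can be expected to obtain a useful gradient.

Let $\Psi$ be the least $\beta$ such that
$$\beta\ge\max\Big\{1,\frac1{\sqrt{A_dB_d}},\frac1{\Gamma(m)}\Big\},\qquad n(\beta)\ge1,\qquad \beta\,n(\beta)\,\Gamma(n(\beta))\ge1. \tag{2}$$
Each condition is preserved when $\beta$ increases. Corollary 1 gives a closed form. Set
$$n_*=n(\Psi),\qquad \Lambda=\log\big(2+d+\tau+\Psi+(L\Delta+\sigma^2+G^2)/\varepsilon^2\big).$$

To describe and analyze the algorithm, translate and rescale $w$ and $F$ so that $w_0=0$, $L=1$ and $\varepsilon=10$. This leaves $V,\Psi,\Lambda$ unchanged. Choose a large constant $C_1$, then a large constant $C_2$, and let $M=C_2\Lambda^3$ and $K=2\lceil\Delta\rceil$. The map $Q$ rounds each coordinate toward zero to a multiple of $e^{-C_1\Lambda}/\sqrt d$.

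**Algorithm 1.** For $j=0,\dots,K-1$:

1. *Scheduling.* If $j=0$, set $\beta=M\Psi$ and select all $k=m$ users. Otherwise, let $\ell$ be the largest power of two dividing $j$ and set $\beta=M\ell\Psi$. Use the shared seed to select a fresh uniform set of $k=\lceil k(\beta)\rceil$ users.
2. *Downlink.* If $j\ge1$, send $w_j$ and $w_{j-\ell}$ to the selected users.
3. *Computation.* Selected user $i$ forms an estimate $X_i$ of $\nabla F_i(w_j)-\nabla F_i(w_{j-\ell})$ by averaging $\tau\lceil\beta\rceil$ samples at each point. For $j=0$ it estimates $\nabla F_i(w_0)$. If $\|X_i\|>e^{C_1\Lambda}$, an *overflow* occurs and it uses zero instead.
4. *Uplink.* The PS obtains an estimate $\hat X$ of $\sum_iX_i$.
5. *Update.* Set $g_j=g_{j-\ell}+\hat X/k$, or $g_0=\hat X/m$. Set $w_{j+1}=w_j-Q(g_j/\|g_j\|)$, with no move if $g_j=0$.

Output $\hat w=w_j$, where $j$ is uniform among the $K/2$ indices with the smallest $\|g_j\|$.

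### A. Downlink Transmission

The iterates are grid points of norm at most $K$, so each is described exactly by $C\Lambda d$ bits. These bits are sent by on-off keying.

Write $\gamma_k=N(1+\rho^2N/k)$. A transmitter that has $d_0$ symbols available per block uses
$$d_1=\min\{d_0,\lfloor ds\gamma_k\rfloor\}$$
of them, each with amplitude $0$ or $\sqrt{P/d_1}$. Here $P,s,\rho$ belong to the link in use, and $d_1\ge1$ by (1). The block is repeated $C\Lambda$ times. The receiver thresholds a median of means of the received energies. On the downlink, $d_0=d$.

### B. Uplink Transmission

If $j=0$ or $\ell>m$, the users send $Q(X_i)$ by the same method, on disjoint sets of $d_0=\lfloor d/k\rfloor$ symbols.

Otherwise they aggregate over the air. Class $0$ consists of the users with $\|X_i\|\le2\ell$. Class $q\ge1$ consists of those with $2^q\ell<\|X_i\|\le2^{q+1}\ell$. There are at most $C\Lambda$ classes. Users report their classes digitally, and each class has its own rounds. The PS discards any class $q\ge1$ with at most $n_*$ members, and adds the estimates for the other classes.

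Consider a class with $n$ members and norm bound $r=2^{q+1}\ell$. Each member packs $X_i/r$ into $\lceil d/2\rceil$ complex symbols, appends a pilot symbol $1$, and scales by $\sqrt{P_u/2}$. The PS averages $\lceil C\beta/\rho_u^2\rceil$ such blocks. From the data part $Y$ and pilot part $Y_0$, it forms $rnY/Y_0$.

This is repeated $C\Lambda$ times. Among the resulting estimates, the PS keeps the one that needs the smallest ball around it to contain a majority of them.

### C. Phase Design

For a set $S$ of users, the *focused mode* is
$$\theta_\nu=\exp\Big(-\mathrm i\arg\Big(\hat b_\nu\sum_{i\in S}\hat a_\nu^i\Big)\Big).$$
In the *matched mode*, $\theta_\nu=1$ and user $i$ rotates its signal by $\exp(-\mathrm i\arg\sum_\nu\hat a_\nu^i\hat b_\nu)$.

Digital transmissions use the focused mode on the selected users. Each class is aggregated in both modes, so its members need not know its size $n$. The PS uses the focused result if $n\le N$ and the matched result otherwise. Every round serves only one direction.

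## IV. Convergence Analysis

The assumptions are those of [4].

**Assumption 1.** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2.** Each stochastic gradient $\nabla F_i(w,\xi)$ is unbiased and has variance at most $\sigma^2$.

**Assumption 3.** $\mathbb E\|\nabla F_i(w,\xi)\|^2\le G^2$ for all $i$ and $w$.

**Theorem 1 (Convergence Rate).** *Suppose Assumptions 1 and 2 hold and $\max_i\|\nabla F_i(w_0)\|\le G$. Algorithm 1 achieves $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon^2$ in*
$$T\le C\rho_u^{-2}\Lambda^6\Big(\frac{L\Delta}{\varepsilon^2}+m\Big)\Psi$$
*rounds.*

**Theorem 2 (Converse).** *Suppose*
$$L\Delta/\varepsilon^2\ge Cm,\qquad d\ge C\Lambda L\Delta/\varepsilon^2,\qquad G^2\ge\sigma^2+C(L\Delta+m^2\varepsilon^2).$$
*If a protocol achieves $\min_{t\le T}\mathbb E\|\nabla F(w_t)\|^2\le\varepsilon^2$ on every instance with initial gap at most $\Delta$ satisfying Assumptions 1–3, then*
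$$T\ge c\Lambda^{-2}\,\frac{L\Delta}{\varepsilon^2}\,\Psi .$$

### A. Proof of Theorem 1

In this subsection, "reliably" means with probability at least $1-e^{-C_1\Lambda}$ given the past. Constants $C$ may depend on $C_1$ but not on $C_2$.

**Lemma 1.** *Let $|S|=k$. In both modes, the gains of the users in $S$, including any rotation, are exchangeable and have variance at most $2N$. Their mean $\bar h$ is real. In the focused mode,*
$$\bar h=\frac{\pi\rho N}{4\sqrt k},\qquad \mathbb E|h^i|^2\ge\frac{\gamma_k}3,\qquad \mathbb E|h^i|^4\le C(\mathbb E|h^i|^2)^2.$$
*In the matched mode, $\bar h\ge\pi\rho\sqrt N/4$.*

*Proof.* Exchangeability follows from symmetry.

In the focused mode, the terms $a_\nu^i\theta_\nu b_\nu$ are i.i.d. in $\nu$, with absolute second and fourth moments $1$ and $4$. Given the estimates, their sum over $i\in S$ has mean $\rho|\hat b_\nu||\sum_{i\in S}\hat a_\nu^i|$. Each term therefore has mean $y=\pi\rho/(4\sqrt k)$. Independence gives
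$$\mathbb E|h^i|^2=\kappa+N(1-y^2)+N^2y^2,\qquad \mathbb E|h^i|^4\le C(N^2+N^4y^4),$$
and the claims follow.

In the matched mode, the second moment is $N+\kappa$. The mean is $\rho(\sqrt\pi/2)\mathbb E\|\hat b\|$, and $\|\hat b\|\ge\|\hat b\|_1/\sqrt N$. ∎

**Lemma 2.** *Digital transmission of $q$ bits takes at most $C\Lambda(1+q/d_0+q/(ds\gamma_k))$ rounds. Each intended receiver decodes each bit reliably.*

*Proof.* The number of rounds is $C\Lambda\lceil q/d_1\rceil$. In units of the noise variance, a received symbol has mean energy $1$ or $1+e$, where $e=ds\,\mathbb E|h^i|^2/d_1\ge1/3$. By Lemma 1, this energy has variance at most $Ce^2$.

By Chebyshev's inequality, an average over $C$ rounds is on the correct side of $1+e/2$ with probability at least $3/4$. Hoeffding's inequality then applies to the median of $C\Lambda$ such averages. ∎

**Lemma 3.** *The sum of a class with $n$ members and norm bound $r$ is estimated reliably with squared error at most*
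$$\frac{r^2n}{\beta}\Big(1+\frac1{\Gamma(n)}\Big). \tag{3}$$

*Proof.* Take $r=1$. For the mode used by the PS, Lemma 1 gives
$$2N/\bar h^2\le4/\rho_u^2,\qquad s_u\bar h^2\ge\rho_u^2\Gamma(n)/(4n).$$
Let $R=\lceil C\beta/\rho_u^2\rceil$ and $v=4/(\rho_u^2R)$. After division by $\bar h\sqrt{P_u/2}$, the averaged observations are
$$Y=\sum_i\eta_iX_i+Z,\qquad Y_0=\sum_i\eta_i+Z_0.$$
The $\eta_i$ are exchangeable, with mean $1$ and variance at most $v$. The noise satisfies $\mathbb E\|Z\|^2+\mathbb E|Z_0|^2\le2vn/\Gamma(n)$. By (1), also $\mathbb E|Z_0|^2\le v$. Hence $\mathbb E|Y_0/n-1|^2\le2v$.

With $\bar X=n^{-1}\sum_iX_i$,
$$\frac{nY}{Y_0}-\sum_iX_i=\frac n{Y_0}\Big(\sum_i(\eta_i-1)(X_i-\bar X)+Z-\bar XZ_0\Big).$$
All off-diagonal covariances of the $\eta_i$ are equal, and $\sum_i(X_i-\bar X)=0$. The first sum in parentheses therefore has second moment
$$\big(\operatorname{Var}\eta_1-\operatorname{Cov}(\eta_1,\eta_2)\big)\sum_i\|X_i-\bar X\|^2\le2vn.$$
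It is zero if $n=1$.

If the constant in $R$ is large, Markov's inequality shows that, with probability at least $3/4$, $|Y_0|\ge n/2$ and the squared error is at most one ninth of (3). Reliably, a majority of the repetitions have this accuracy. The selection rule loses at most a factor of three in distance, because two majorities intersect. ∎

*Proof of Theorem 1.* We first analyze an ideal run. In it, digital messages are correct, and the PS is given the exact sum of the original $X_i$ whenever an overflow occurs or (3) fails.

**Sampling and gradient noise.** Fix $j\ge1$. Steps have norm at most one, so $X_i=\delta_i+\chi_i$, where the exact difference satisfies $\|\delta_i\|\le\ell$. Given the past and the selected set, the $\chi_i$ are independent and centered, with $\mathbb E\|\chi_i\|^2\le200V/\beta$. By (2),
$$V\le n_*V\le\Psi k(\Psi)\le\beta k/M. \tag{4}$$
The average of the $\chi_i$ thus has second moment at most $200/M$. The same bound holds for $j=0$.

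If $\beta B_d\ge1$, all users participate. Otherwise,
$$\ell^2=\frac{\beta^2}{M^2\Psi^2}\le\frac{\beta^2A_dB_d}{M^2}\le\frac k{M^2}. \tag{5}$$
User sampling therefore contributes mean squared error at most $1/M^2$.

**Uplink error.** A digital upload changes the average by at most $e^{-C_1\Lambda}$. Consider instead an analog upload, so that $\ell\le m$.

The function $n/\Gamma(n)$ is increasing. By (3), class $0$ contributes squared error at most
$$\frac{4\ell^2}{\beta k}\Big(1+\frac1{\Gamma(k)}\Big)\le\frac8M$$
to the average. If $k=m$, this inequality follows from $\ell\le m$ and $1+1/\Gamma(m)\le2\Psi$. If $k<m$, it follows from (5) and
$$\beta k\Gamma(k)\ge M^2\ell^2\,\Psi k(\Psi)\Gamma(k)\ge M^2\ell^2.$$

For a class $q\ge1$, let $W_q$ be the sum of $\|\chi_i\|^2$ over its members. Each member has $\|X_i\|\le2\|\chi_i\|$ and $r\le4\|\chi_i\|$. If the class is discarded, the squared error in its sum is at most $4n_*W_q$. If it is retained, (3) and (2) bound that error by
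$$16W_q\Big(\frac1\beta+\frac1{\beta\Gamma(n_*)}\Big)\le32n_*W_q.$$
There are at most $C\Lambda$ classes, and $\mathbb E\sum_qW_q\le200kV/\beta$. By Cauchy–Schwarz and (4), together they contribute mean squared error at most
$$C\Lambda\frac{n_*V}{\beta k}\le\frac{C\Lambda}M$$
to the average.

Let $H=\lceil\log_2K\rceil+1\le C\Lambda$. For large $C_1,C_2$, every increment $\hat X/k$ has root mean squared error at most $1/H$. Each $g_j$ is a sum of at most $H$ increments whose targets telescope to $\nabla F(w_j)$. Writing $E_j=\|g_j-\nabla F(w_j)\|$, Minkowski's inequality gives $\mathbb EE_j^2\le1$.

**Descent.** The rounded step has norm at most one, and its inner product with $g_j$ is at least $\|g_j\|/2$. Smoothness gives
$$F(w_{j+1})\le F(w_j)-\tfrac12\|g_j\|+E_j+\tfrac12.$$
Summing and using $K\ge2\Delta$,
$$\frac1K\sum_j\|g_j\|\le2+\frac2K\sum_jE_j.$$
Each of the $K/2$ smallest $\|g_j\|$ is at most twice this average. At the output index, $\|g_j\|$ thus has root mean square at most $8$, and $E_j$ has root mean square at most $\sqrt2$. The ideal run satisfies $\mathbb E\|\nabla F(\hat w)\|^2\le(8+\sqrt2)^2<90$.

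**Failures.** Since $\mathbb E\|X_i\|^2\le K^2+G^2+2\sigma^2$, Markov's inequality controls overflows. Together with Lemmas 2 and 3, a union bound shows that the real and ideal runs differ with probability at most $(G+K)^{-2}$ when $C_1$ is large. In every real run, $\|\nabla F(\hat w)\|\le G+K$. The expected squared gradient is therefore below $91<\varepsilon^2$.

**Rounds.** We have $s_d\gamma_k\ge\max\{B_d,A_d/k\}\ge1/(2\beta)$, where we used $\beta A_d\ge1$. By Lemma 2, the downlink takes at most $C\Lambda^2\beta$ rounds.

On the uplink, $s_u\gamma_k\ge\rho_u^2\Gamma(m)/m$. A digital upload therefore takes at most $C\rho_u^{-2}\Lambda^2m\Psi$ rounds, and $m\Psi\le\beta$ when $\ell>m$. Class reports take at most $C\Lambda^2$ rounds, aggregation at most $C\rho_u^{-2}\Lambda^2\beta$, and computation $2\lceil\beta\rceil$.

Finally, the values of $\ell$ sum to at most $KH$. The total is at most $C\rho_u^{-2}\Lambda^2(MKH+m)\Psi$, which proves the theorem. ∎

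### B. Proof of Theorem 2

We may take $w_0=0$ and assume $T\le\Psi L\Delta/\varepsilon^2$. There are then at most $e^{C\Lambda}$ queries and iterates.

We use two standard concentration bounds [24].

- With probability at least $1-2e^{-u^2/2}$, an $n\times q$ standard real Gaussian matrix has all singular values within $\sqrt q+u$ of $\sqrt n$.
- A uniform unit vector in $\mathbb R^n$ has inner product greater than $u$ with a fixed unit vector with probability at most $2e^{-cnu^2}$.

Also, if $U\sim\mathcal N(a,vI/n)$ in $\mathbb R^n$ with $v\ge1/2$, then for every fixed $x$,
$$\Pr(\|U-x\|<\tfrac12)\le e^{n/4}\,\mathbb Ee^{-n\|U-x\|^2}\le e^{n/4}2^{-n/2}\le e^{-n/11}. \tag{6}$$

**Lemma 4 (Channel gains).** *With probability at least $0.99$, in every round, in both directions and for every set $S$ of users,*
$$\sum_{i\in S}|h^i|^2\le C\Lambda^2(|S|N+\rho^2N^2). \tag{7}$$

*Proof.* Write
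$$h^i=h_0^i+\rho\sum_\nu\hat a_\nu^i\theta_\nu\hat b_\nu+\sqrt{1-\rho}\sum_\nu\tilde a_\nu^i\theta_\nu b_\nu+\sqrt{\rho(1-\rho)}\sum_\nu\hat a_\nu^i\theta_\nu\tilde b_\nu.$$
The errors $\tilde a,\tilde b$ are independent of the phases and estimates. The last two terms are thus conditionally Gaussian, with variances at most $\|b\|^2$ and $\|\hat a^i\|^2$.

Let $\hat A_S$ have rows $\hat a^i$ for $i\in S$. Apply the matrix bound to real and imaginary parts, and take a union bound over rounds and the at most $m^q$ sets of each size $q$. Together with Gaussian tail bounds, this shows that the following hold simultaneously with probability at least $0.99$:

- $\|\hat A_S\|^2\le C(N+|S|\Lambda)$.
- Each of $\|b\|^2$, $\|\hat b\|^2$, $\|\hat a^i\|^2$ and $|h_0^i|^2$ is at most $C\Lambda N$.
- The last two terms have squared modulus at most $C\Lambda^2N$.

The second term contributes at most $\rho^2\|\hat A_S\|^2\|\hat b\|^2$ in total, which gives (7). ∎

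**The hard instance.** Let $d'=\lfloor d/3\rfloor$ and write $w=(w',z,v)\in(\mathbb R^{d'})^3$, ignoring any remaining coordinates. Call $m'=\lfloor m/2\rfloor$ of the users *holders* and the others *locators*. Fix $\lambda\in[0,m]$, and in this subsection set
$$K=\Big\lfloor\frac{cL\Delta}{(1+\lambda)\varepsilon^2}\Big\rfloor\ge1.$$

Draw a uniformly random orthonormal family $e_1,\dots,e_K$ in $\mathbb R^{d'}$. Independently draw $\mathcal N(0,I/d')$ vectors $\zeta_1,\dots,\zeta_{K+1}$, $u_1,\dots,u_K$, and $\eta_{j,a}$ for $j\le K$, $a\le m'$. The share of $u_j$ belonging to holder $a$ is
$$p_{j,a}=u_j+\lambda\Big(\eta_{j,a}-\frac1{m'}\sum_{a'}\eta_{j,a'}\Big).$$
These shares average to $u_j$.

Call a draw *valid* if all $\|\eta_{j,a}\|\le2$ and the matrices $[\zeta_j]$ and $[u_j]$ have singular values in $[0.9,1.1]$. This has probability at least $0.99$. In a valid draw, the balls of radius $1/2$ around the $\zeta_j$ are disjoint, and so are those around the $u_j$.

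Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Define
$$\varphi(y)=\int_0^y(1-\psi(|s|/2))\,ds,\qquad q(y)=\int_0^y\psi(4s)\,ds,\qquad \chi(z)=1-\psi(2\|z\|).$$
Let $\pi_R(x)=R\varphi(\|x\|/R)\,x/\|x\|$. This map is the identity on the ball of radius $R$, and its norm lies in $[R,2R]$ outside that ball. Its first and second derivatives are bounded by $1$ and $C/R$. It is the gradient of a radial function $\varrho_R\ge0$ with $\varrho_R(0)=0$.

Put $y_j=\langle e_j,\pi_R(w')\rangle$ and $\vartheta_j=\frac\pi2\psi(2y_j)$, with $\vartheta_{K+1}=0$. Let $\omega_j=\cos\vartheta_j\prod_{l<j}\sin\vartheta_l$. The locator and holder functions are
$$\begin{aligned}
f_0={}&\varrho_R(w')-\sum_{j\le K}\big[D_1q(y_j)+\chi(v-u_j)\varphi(y_j)\big]\\
&+D_2\Big(1+\Big\|z-\sum_{j\le K+1}\omega_j\zeta_j\Big\|^2\Big)^{1/2}+D_3\varrho_2(v),\\
f_a={}&-D_3\sum_{j\le K}\chi(z-\zeta_j)\langle p_{j,a},\pi_2(v)\rangle .
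\end{aligned}$$
Choose large absolute constants $D_3,D_2,D_1,D_0$ in that order, and let $R=D_0\sqrt K$. Give each locator $\frac m{m-m'}f_0$ and holder $a$ the function $\frac m{m'}f_a$. Both factors are at most $3$. The global objective is $f=f_0+\frac1{m'}\sum_af_a$.

The construction works as follows. A holder must query near $\zeta_j$ to see its share of $u_j$. A locator must query near $u_j$ to see $e_j$, which in turn reveals $\zeta_{j+1}$.

**Lemma 5.** *For a valid draw:*

*(a) $\|\nabla^2f_0\|\le C$, $\|\nabla f_0\|\le C\sqrt K$, and $\|\nabla f_a\|+\|\nabla^2f_a\|\le C(1+\lambda)$. Moreover, $f(0)-\inf f\le CK$.*

*(b) If $y_K<1/4$, then $\|\nabla f\|>1/4$.*

*Proof.* (a) Define unit vectors by $\omega^{(K+1)}=1$ and $\omega^{(j)}=(\cos\vartheta_j,\sin\vartheta_j\,\omega^{(j+1)})$, so that $\omega=\omega^{(1)}$. Differentiate along a line in $\vartheta$ with direction $\delta$. Orthogonality gives $\|\dot\omega^{(j)}\|^2\le\delta_j^2+\|\dot\omega^{(j+1)}\|^2$, and hence $\|\dot\omega^{(j)}\|\le\|\delta\|$. Differentiating again,
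$$\|\ddot\omega^{(j)}\|\le\delta_j^2+2|\delta_j\cos\vartheta_j|\,\|\delta\|+|\sin\vartheta_j|\,\|\ddot\omega^{(j+1)}\|.$$
Unrolling yields $\|\ddot\omega\|\le\|\delta\|^2+2\|\delta\|\sum_j|\delta_j\omega_j|\le3\|\delta\|^2$.

Thus $y\mapsto\omega$ has first and second derivatives bounded by $C$. At most one bump in each sum is nonzero at any point. The derivative bounds now follow from the chain rule, since the gradient in $y$ is $O(\sqrt K)$ and the second derivative of $\pi_R$ is $O(1/\sqrt K)$. For the gap, $\sum_jq(y_j)\le2R\sqrt K$, while $f(0)$ and all other negative terms are bounded by $C$.

(b) Suppose $\|\nabla f\|\le1/4$. For large $D_0$, the gradient in $y$ has norm at most $R-1$. If $\|w'\|\ge R$, then $\|\nabla_{w'}f\|\ge1$. So $\|w'\|<R$, and
$$|y_j-D_1q'(y_j)-\chi(v-u_j)\varphi'(y_j)+r_j|\le1/4. \tag{8}$$
Here $r_j$ is the derivative of the $D_2$ term in $y_j$. It satisfies $|r_j|\le CD_2$ and vanishes outside $(1/4,1/2)$.

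On $[1/4,1/2]$ we have $q'=1$. For large $D_1$, (8) therefore excludes every $y_j$ from this interval. Let $J$ be the first index with $y_J<1/4$. Then $\sum_j\omega_j\zeta_j=\zeta_J$.

The gradient in $z$ gives
$$\frac{D_2\|z-\zeta_J\|}{\sqrt{1+\|z-\zeta_J\|^2}}\le CD_3+\frac14.$$
Hence $\|z-\zeta_J\|\le1/4$ and $\chi(z-\zeta_J)=1$. The gradient in $v$ then gives
$$D_3\|\pi_2(v)-\nabla\pi_2(v)^{\top}u_J\|\le C.$$
The norm on the left is at least $0.9$ if $\|v\|\ge2$, and equals $\|v-u_J\|$ otherwise. Hence $\|v-u_J\|\le1/4$.

Now (8) gives $y_J\ge\varphi'(y_J)-1/4\ge-1/4$. Thus $\varphi'(y_J)=1$, so $y_J\ge3/4$. This is a contradiction. ∎

Rescale every function as $F(w)=8\varepsilon r f(w/r)$, with $r=C(1+\lambda)\varepsilon/L$. Lemma 5 gives $L$-smoothness and a gap of at most $\Delta$. It also gives $\|\nabla F\|>2\varepsilon$ whenever $y_K<1/4$. We continue to describe points in unscaled coordinates.

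For $\lambda>0$, all gradients are exact. For $\lambda=0$, a holder's sample has loss $F_i/p$ with probability $p$, and loss zero otherwise, where $1/p=1+\lfloor c\sigma^2/\varepsilon^2\rfloor$. We call a sample of the first kind *active*; exact samples are always active. Lemma 5(a) and the condition on $G$ verify Assumptions 2 and 3.

**The censored run.** Users do not interact during computation. We may therefore order the queries in a round with all holders first.

Maintain a counter $J$, initially $1$. If $J\le K$ and a locator queries a point with $\|v-u_J\|<1/2$, increase $J$ by one before answering. In the *censored run*, locators are answered with $y_l$ replaced by zero for $l\ge J$. Holders are answered with their sums restricted to $l\le J$.

With probability at least $0.99$, none of the following occurs in this run:

- A query or iterate has $y_l>1/8$ for some $l\ge J$, where $J$ includes any increase caused by that query.
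- A holder queries within $1/2$ of some $\zeta_l$ with $l>J$.
- A locator queries within $1/2$ of some $u_l$, where $l$ exceeds the counter before that query.

To see this, fix $l$. While $J\le l$, the run does not use $e_l$. Given the other directions, $e_l$ is uniform on the unit sphere of a space of dimension $d'-K+1$. The first event thus has probability at most $2e^{-cd/K}$ per point. The points chosen while $J<l$ do not depend on $\zeta_l$ or $u_l$, so (6) bounds the other two events. A union bound applies because $d\ge C\Lambda K$.

When these events do not occur, the censored answers equal the true gradients, and the two runs coincide.

*Stage $j$* consists of the rounds that begin with $J=j$. It is *completed* if the counter passes $j$. In this stage, a holder *visits* when it queries within $1/2$ of $\zeta_j$. It becomes *informed* when it visits with an active sample.

Call a set $O$ of holders *small* if it is empty or
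$$\lambda^2\big(1/|O|-1/m'\big)\ge1. \tag{9}$$
The average of the shares in a nonempty $O$ is $u_j$ plus independent Gaussian noise, whose covariance is the left side of (9) times $I/d'$. Differences of these shares are independent of that average and of $u_j$. Given the shares in a small set, $u_j$ is therefore Gaussian with covariance $vI/d'$ for some $v\ge1/2$.

**Lemma 6 (Energy per stage).** *With probability at least $0.99$, the censored run has the following properties. Energies are measured in units of the receiver's noise variance.*

*(a) Every holder that visits in stage $j$ receives signal energy greater than $d'/44$ during that stage.*

*(b) For every completed stage and every small $O$, the superposed signal of the currently informed holders outside $O$ delivers energy greater than $d'/44$ to the PS during that stage.*

*Proof.* We use a change of measure. Suppose a component $\mathbf a_t$ of a received signal is determined before the unit-variance noise $\mathbf z_t$ is drawn, and that $\sum_t\|\mathbf a_t\|^2\le E$ always. Let $\mathbb Q$ be the law of the system with this component deleted. Under $\mathbb Q$, the likelihood ratio of the original system is
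$$\exp\sum_t\big(2\operatorname{Re}\langle\mathbf a_t,\mathbf z_t\rangle-\|\mathbf a_t\|^2\big).$$
Its second moment is at most $e^{2E}$, because $\exp\sum_t(4\operatorname{Re}\langle\mathbf a_t,\mathbf z_t\rangle-4\|\mathbf a_t\|^2)$ has mean one. Cauchy–Schwarz gives
$$\Pr(\mathcal A)\le e^E\,\mathbb Q(\mathcal A)^{1/2}. \tag{10}$$
In each part, take $E=d'/44$. Delete the stated signal for as long as its cumulative energy in the stage, including the current round, is at most $E$.

For (a), fix the stage and the holder. Neither the start of the stage nor the holder's earlier observations depend on $\zeta_j$. Continue this holder's rule with pure noise on its downlink and with its function restricted to $l<j$. This produces at most $\tau T$ query points, independent of $\zeta_j$. Under $\mathbb Q$, a first visit made before the energy exceeds $E$ must be one of these points. By (6), its probability is at most $\tau Te^{-d'/11}$.

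For (b), fix $j$ and $O$. Consider the system in which the counter never passes $j$, and each holder outside $O$ is silenced once it becomes informed in stage $j$. Becoming informed depends on the query, $\zeta_j$ and the sample, but not on the share returned. The locator queries in this system thus depend on $u_j$ only through the shares in $O$. Under $\mathbb Q$, a completion before the energy exceeds $E$ must occur at one of these queries. By (6), its probability is at most $m\tau Te^{-d'/11}$.

By (10), each exception has probability at most $\sqrt{m\tau T}\,e^{-d'/44}$. There are at most $K(m+2^m)$ exceptions, and $d\ge C(m+\Lambda)$. A union bound finishes the proof. ∎

*Proof of Theorem 2.* Let $\bar t=2T/K$ and $\beta=C_3\Lambda^2\bar t$, with $C_3$ large. Then
$$\beta\le(1+\lambda)\beta_0,\qquad\text{where }\beta_0=C\Lambda^2T\varepsilon^2/(L\Delta).$$

When $\lambda=0$, call a stage *lucky* if its first $\lfloor\tau\bar tk(\beta)\rfloor$ visits contain more than $16p\tau\bar tk(\beta)$ active samples. By Markov's inequality, each stage is lucky with probability at most $1/16$. Hence fewer than $K/2$ stages are lucky with probability at least $7/8$. When $\lambda>0$, no stage is called lucky.

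On every valid instance, the protocol produces an iterate with $\|\nabla F\|\le2\varepsilon$ with probability at least $3/4$. This event and all the preceding good events therefore occur together with positive probability. Fix such an outcome.

By Lemma 5(b), that iterate has $y_K\ge1/4$, so all $K$ stages are completed. Fewer than $K/2$ stages last more than $\bar t$ rounds. Choose a stage that lasts at most $\bar t$ rounds and is not lucky. Let it have $k'$ visiting holders and $n'$ informed holders.

Lemma 6(b) with $O=\emptyset$ shows that the stage is nonempty and $n'\ge1$. In particular, $\beta\ge1$.

Sum Lemma 6(a) over the visitors and apply (7). This gives $C\Lambda^2\bar t(B_d+A_d/k')\ge1$, and hence
$$k'\le k(\beta). \tag{11}$$
For any set $S$, Cauchy–Schwarz gives
$$\Big\|\sum_{i\in S}h^{u,i}\mathbf x^i\Big\|^2\le|S|P_u\sum_{i\in S}|h^{u,i}|^2.$$
Lemma 6(b) with $O=\emptyset$ and (7) therefore give
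$$\beta n'\Gamma(n')\ge1. \tag{12}$$

We apply these conclusions with three values of $\lambda$.

*Case $\lambda=0$.* By (11), the stage has at most $\tau\bar tk(\beta)$ visits. It is not lucky, and $p\tau\le C/V$. Thus
$$1\le n'\le k(\beta)\min\{1,16p\tau\bar t\}\le n(\beta).$$
Together with (12), this shows that $\beta_0\ge1$ satisfies the last two conditions in (2).

*Case $\lambda=\sqrt{A_d/B_d}$.* Since $\lambda^2\le m\le3m'$, every set of at most $\lambda^2/6$ holders is small. The set of informed holders is not small, since taking it as $O$ would contradict Lemma 6(b). So $k(\beta)>\lambda^2/6$ by (11). It follows that $\beta\ge1/(6B_d)$, and hence $\beta_0\ge1/(12\sqrt{A_dB_d})$.

*Case $\lambda=m'$.* Every set omitting exactly one holder is small. By Lemma 6(b), each holder separately delivers energy greater than $d'/44$. Summing over holders and applying (7) gives $\beta\Gamma(m)\ge m'$. Hence $\beta_0\ge1/(2\Gamma(m))$.

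The number $12\beta_0$ therefore satisfies every condition in (2). Thus $\Psi\le12\beta_0$, which is the claimed bound. ∎

### C. Sources of Error

**Corollary 1.** *Up to absolute constants,*
$$\begin{aligned}
\Psi\asymp{}&\underbrace{1}_{\text{optimization}}+\underbrace{\frac Vm}_{\text{statistical}}+\underbrace{\frac1{mB_u}}_{\text{uplink}}
+\underbrace{\min\Big\{\Big(\frac V{mA_u}\Big)^{1/2},\Big(\frac{V^2}{m^2B_u}\Big)^{1/3}\Big\}}_{\text{gradient noise and uplink}}\\
&+\min\Big\{\frac1{B_d},\ \underbrace{\frac1{\sqrt{A_dB_d}}}_{\text{downlink}}
+\underbrace{\Big(\frac V{A_d}\Big)^{1/2}}_{\substack{\text{gradient noise}\\\text{and downlink}}}
+\underbrace{\frac1{\sqrt{A_dA_u}}}_{\text{both links}}
+\underbrace{\Big(\frac V{A_dA_u}\Big)^{1/3}}_{\text{all three}}\Big\}.
\end{aligned}$$

*Proof.* Since $k(\beta)\le m$, the conditions in (2) remain necessary when $k(\beta)$ is replaced by $m$. For $1\le n\le m$, we have $\Gamma(n)\asymp A_u+nB_u$. Solving these conditions, apart from $\beta\ge(A_dB_d)^{-1/2}$, gives the first line. They are also sufficient if $\beta\ge1/B_d$.

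If $\beta<1/B_d$, then $n(\beta)=\min\{\beta A_d,\beta^2A_d/V\}\le N+1$. So $\Gamma(n(\beta))\asymp A_u$. Solving (2) in this case gives the last four terms. ∎

The corollary has three consequences.

1. **There is no error floor.** For a fixed system with $\sigma>0$, we have $\Psi\asymp V/m$ as $\varepsilon\to0$. The expected squared gradient then decays as $\sqrt{L\Delta\sigma^2/(m\tau T)}$, up to logarithms and the factor depending on $\rho_u$. This holds even for $\rho_d=0$, and Assumption 3 is not needed.
2. **Downlink CSI acts only through $\rho_d^2N$.** If $\rho_d^2N\le1$, it improves $\Psi$ by at most a constant over having no downlink CSI.
3. **The mixed terms are unavoidable.** For example, when $(V/A_d)^{1/2}$ dominates and $\rho_d^2N\ge1$, the optimal number of rounds is $L\Delta\sigma/(\varepsilon^3\rho_dN\sqrt{\tau s_d})$, up to the same factors and under the conditions of Theorem 2. When the last term dominates, it is proportional to $\varepsilon^{-8/3}$.

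## V. Numerical Example

We evaluate Corollary 1 in one scaling regime; no simulation is involved. Take $m=N^2$, $V=N$, $s_d=N^{-2}$, $s_u=N^{-3}$ and $\rho_d=\rho_u=1$. Then $A_d\asymp1$, $B_d\asymp A_u\asymp1/N$ and $mB_u\asymp1$.

| System | Order of $\Psi$ |
|---|---|
| As specified | $N^{2/3}$ |
| Exact gradients | $N^{1/2}$ |
| Noiseless uplink | $N^{1/2}$ |
| Noiseless downlink | $1$ |
| No downlink CSI | $N$ |

Removing any one of the three noises lowers $\Psi$ to order at most $N^{1/2}$, while together they require order $N^{2/3}$. The optimal round complexity is therefore not a sum of separate costs for these noises.

## VI. Conclusion

We have replaced the seven-term bound of [4] by a guarantee with no error floor, achieved by a different algorithm under a stricter power constraint. Under the conditions of Theorem 2, the optimal number of rounds is $(L\Delta/\varepsilon^2)\Psi$, with a ratio of at most $C\rho_u^{-2}\Lambda^8$ between our upper and lower bounds.

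Both theorems assume (1) and Gaussian fading with a common path loss. The converse also relies on large model dimension and on the per-round energy limit. We have not determined the sharp dependence on uplink CSI quality as $\rho_u\to0$, or the optimal complexity when power is constrained only in expectation.
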